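\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\MEW}{\textnormal{\textsf{MEW}}}
\newcommand{\EFi}{\textnormal{\textsf{EF1}}}
\newcommand{\EFk}{\textnormal{\textsf{EF}}k}
\newcommand{\RR}{\textnormal{\textsf{RR}}}
\newcommand{\Ba}{\textnormal{\textsf{Ba}}}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}[theorem]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{corl}[theorem]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}

\begin{document}
\title{Egalitarian Price of EF1 and EF$k$ When the Optimal Welfare Is Large}
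\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Egalitarian Price of Fairness for Large Optimal Welfare}
\institute{}
\maketitle

\begin{abstract}
The egalitarian price of envy-freeness up to one good (EF1) is known to be linear in the number of agents $n$, but the instances showing this have optimal welfare close to zero. We ask what the price is when all agents can be made well off. Suppose that utilities are additive and normalized, and that the optimal egalitarian welfare is at least a fixed $w\in(0,1/2)$. We prove that the price of EF1 is then $\Theta(\sqrt n)$, and that the price of envy-freeness up to $k$ goods is $\Theta(n^{1/(k+1)})$ for every fixed $k$. If $k$ grows faster than $\sqrt{\log n}$, the price is $\exp\big((1+o(1))\sqrt{2\ln\rho\,\ln n}\big)$, where $\rho=(1-w)/w$. In contrast, balancedness and round-robin keep their linear price. We also give upper and lower bounds for EF1 when $w$ tends to zero; these do not match in general.
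\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, we may want to limit envy, and we may want to make the poorest agent as well off as possible. The \emph{egalitarian price of fairness} measures the conflict between these aims. It is the worst-case factor by which a fairness condition lowers the best achievable minimum utility. Celine, Dzulfikar and Koswara~\cite{CDK} showed that this price is $\Theta(n)$ for three conditions: envy-freeness up to one good (EF1), balancedness, and round-robin.

Their lower bound for all three comes from one family of instances. In it, every agent places almost all of her value on the same good, so even an optimal allocation leaves the poorest agent with almost nothing. The linear price is a ratio of two negligible quantities. It does not tell us what fairness costs when there is much to lose.

We therefore ask the following question. \emph{Suppose that some allocation gives every agent at least a fraction $w$ of her total value. How much of this guarantee can a fair allocation keep?} For $w\ge1/2$ the given allocation is envy-free, so EF1 costs nothing. For smaller $w$, such as $w=0.49$, we know of no earlier upper bound better than the general linear one.

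We answer the question for every fixed $w$. We also treat envy-freeness up to $k$ goods (EF$k$). Its price over all instances is linear for every $k$, but once the optimal welfare is large, each $k$ has its own exponent.

\subsection{Our Results}

Utilities are additive and normalized throughout. Fix $w\in(0,1/2)$, let $\rho=(1-w)/w$, and consider the instances whose maximum egalitarian welfare (MEW) is at least $w$. Our main result is that the price of EF$k$ on these instances is $\Theta(n^{1/(k+1)})$ for every fixed $k\ge1$, with constants depending on $k$ and $w$. The price of EF1 thus jumps from $1$ to $\Theta(\sqrt n)$ as soon as $w$ falls below $1/2$.

This formula suggests that taking $k=\log n$ would make the price constant, but that is false. For every $k$, the price is at least $\exp\big((1-o(1))\sqrt{2\ln\rho\,\ln n}\big)$. We match this bound, including the constant in the exponent, whenever $k/\sqrt{\log n}\to\infty$. Table~\ref{tab:summary} collects these results.

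\begin{table}[ht]
\caption{Egalitarian prices, for fixed $w\in(0,1/2)$ and $\rho=(1-w)/w$}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Property & All instances~\cite{CDK} & $\MEW\ge w$ & $\MEW\ge 1/2$\\
\hline
EF1 & $\Theta(n)$ & $\Theta(\sqrt n)$ & $1$\\
\hline
EF$k$, fixed $k$ & $\Theta(n)$ & $\Theta(n^{1/(k+1)})$ & $1$\\
\hline
EF$k$, $k=\omega(\sqrt{\log n})$ & $\Theta(n)$ & $e^{(1+o(1))\sqrt{2\ln\rho\,\ln n}}$ & $1$\\
\hline
Balanced & $n$ & $n$ & $n$\\
\hline
Round-robin & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{table}

Finally, we let $w\le1/4$ depend on $n$. The price of EF1 then lies between $\Omega(\min\{n,\sqrt{n/w}\})$ and $O((n/w)^{2/3})$. So it remains linear on instances that admit a proportional allocation ($w=1/n$), and it is sublinear whenever $w\sqrt n\to\infty$. We do not determine where the transition occurs.

\subsection{Related Work}

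The price of fairness is due to Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}. The utilitarian price of EF1 is $\Theta(\sqrt n)$, by a lower bound of Bei et al.~\cite{BLMS} and an upper bound of Barman et al.~\cite{BBS}. That result concerns the sum of utilities and does not bound the minimum.

The closest work to ours is that of Celine et al.~\cite{CDK}, who suggest looking for restricted classes of instances with a smaller price. Later papers study egalitarian prices for cardinality constraints~\cite{LLS}, picking sequences~\cite{CSY} and envy cycle elimination~\cite{CS}, and generalized-mean prices of EFX with few surplus goods~\cite{LNT}. Kawase and Sumita~\cite{KS} study egalitarian welfare under ex ante envy-freeness. To our knowledge, the egalitarian price of EF1 or EF$k$ has not been studied as a function of the optimal welfare.

The threshold $1/2$ is familiar from contiguous allocations, where Aumann and Dombb~\cite{AD} and Suksompong~\cite{Suk} showed that the egalitarian price of envy-freeness is $n/2$. In that setting the price is linear even when the optimal welfare is just below $1/2$.

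Our upper bounds use the framework of Barman et al.~\cite{BBS}. It starts from each agent's best good in a reference allocation, improves a fair partial allocation, and completes it by the algorithm of Lipton et al.~\cite{LMMS}. We also use the minimal envied subsets of Chaudhury et al.~\cite{CKMS}. The main new step is Lemma~\ref{lem:comp}, which compensates all agents who object to a random bundle using a bounded number of goods.

\section{Preliminaries}

An \textbf{instance} $\calI$ has a set $N$ of $n\ge2$ agents, a finite set $M$ of indivisible goods, and a nonnegative additive utility function $u_i$ with $u_i(M)=1$ for each agent $i$. An \textbf{allocation} $\calA=(A_1,\dots,A_n)$ partitions $M$ among the agents, and its \textbf{egalitarian welfare} is $\min_i u_i(A_i)$. We write $\MEW(\calI)$ for the largest egalitarian welfare of an allocation, and $\MEW_P(\calI)$ for the largest among allocations with property $P$.

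\begin{defn}[Price of fairness at welfare $w$]
For $0<w\le1$, let $\POF_P(n,w)$ be the supremum of $\MEW(\calI)/\MEW_P(\calI)$ over all instances $\calI$ with $n$ agents and $\MEW(\calI)\ge w$.
\end{defn}

In our constructions, unspecified utilities are zero. A construction with fewer than $n$ agents is padded with agents who each value only one new good of their own. This does not affect any of the arguments.

\subsection{Properties}

Let $k\ge1$ be an integer. For a set $S$ of goods, let $e_i(S)$ be agent $i$'s utility for $S$ after her $k$ most valuable goods in $S$ are deleted, with $e_i(S)=0$ if $|S|\le k$. Note that $e_i(S)\le e_i(T)$ whenever $S\subseteq T$.

\begin{defn}[EF$k$, balanced, RR]
An allocation $\calA$ is \textbf{EF$k$} if $e_i(A_j)\le u_i(A_i)$ for all $i,j$. It is \textbf{balanced (Ba)} if any two bundle sizes differ by at most one. It is \textbf{round-robin (RR)} if it can arise when the agents, in a fixed cyclic order, repeatedly pick a favorite remaining good.
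\end{defn}

\begin{fact}[Celine et al.~\cite{CDK}]\label{fact:cdk}
Over all instances with $n$ agents, the price of balancedness is $n$, the price of RR is between $n$ and $2n-1$, and the price of EF1 is between $n-1$ and $2n-1$.
\end{fact}

The bounds for EF1 also hold for EF$k$. The upper bound is immediate. In the lower bound instance of~\cite{CDK}, $n-1$ agents share $m-1$ identical goods, and the optimum gives all but $n-2$ of these to the agent who values them least. Under EF$k$ and positive welfare she gets at most $(m-1)/(n-1)+k$ of them, so the bound $n-1$ follows as $m\to\infty$.

The next observation gives the easy entries of Table~\ref{tab:summary}. The argument for its first part also appears in~\cite{Suk}.

\begin{prop}
If $1/2\le w\le 1$, then $\POF_{\EFk}(n,w)=1$. For all $0<w\le1$, we have $\POF_{\Ba}(n,w)=n$ and $n\le\POF_{\RR}(n,w)\le2n-1$.
\end{prop}

\begin{proof}
An agent with utility at least $1/2$ envies nobody, which proves the first claim. For the second, let agent 1 value $m-n+1$ goods equally, and let every other agent value only one good of her own. Then $\MEW=1$. A balanced allocation, and hence any RR allocation, gives agent 1 at most $\lceil m/n\rceil/(m-n+1)$, which tends to $1/n$ as $m\to\infty$. The upper bounds follow from Fact~\ref{fact:cdk}.
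\qed
\end{proof}

\subsection{Partial Allocations and Random Bundles}

A \textbf{partial allocation} $\calB$ may leave goods unallocated. We write $U_i=u_i(B_i)$ for the current utilities. Agent $i$ \textbf{envies} a set $S$ if $u_i(S)>U_i$, and $S$ is \textbf{safe} for her if $e_i(S)\le U_i$. We call $\calB$ EF$k$ if every bundle is safe for everyone. A safe set remains safe when it shrinks or when utilities increase. Whenever we give an agent a new bundle, her old one becomes unallocated.

\begin{fact}[Envy cycle elimination~\cite{LMMS}]\label{fact:complete}
For every EF$k$ partial allocation, there is an EF$k$ allocation in which no agent is worse off.
\end{fact}

Indeed, we can rotate bundles along envy cycles until some agent is unenvied, add an unallocated good to her bundle, and repeat. Both operations preserve EF$k$. Hence partial allocations suffice for all our upper bounds.

A \textbf{$q$-sample} of a set $F$ contains each good of $F$ independently with probability $q$. We need two moment estimates.

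\begin{lem}\label{lem:sample}
Let $v$ be a nonnegative additive function, let $R$ be a $q$-sample of $F$, and let $t>0$.
\begin{enumerate}
\item[(a)] For every integer $r\ge1$, the probability that $R$ is worth more than $t$ after its $r-1$ most valuable goods are deleted is at most $(q\,v(F)/t)^r$.
\item[(b)] Suppose that $v(g)\le t$ for all $g\in F$ and $q\,v(F)\ge\mu t$. Then for $0\le s<\mu$,
\[
\Pr[v(R)>st]\ge\Big(1-\frac s\mu\Big)^2\frac{\mu}{\mu+1}.
\]
In particular, if $q\,v(F)\ge8t$, then $\Pr[v(R)>2t]\ge1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), let $Y$ be the sum of $v(g_1)\cdots v(g_r)/t^r$ over all ordered tuples of distinct goods in $R$. Then $\mathbb E Y\le(q\,v(F)/t)^r$. On the event in question, deleting any set of at most $r-1$ goods from $R$ leaves value more than $t$. Summing over $g_r$, then $g_{r-1}$, and so on, gives $Y\ge1$. Now apply Markov's inequality.

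For (b), the variable $Z=v(R)$ satisfies $\mathbb E Z^2\le(\mathbb E Z)^2+t\,\mathbb E Z\le(1+1/\mu)(\mathbb E Z)^2$. Apply the Paley--Zygmund inequality $\Pr[Z>\alpha\,\mathbb E Z]\ge(1-\alpha)^2(\mathbb E Z)^2/\mathbb E Z^2$ with $\alpha=s/\mu$.
\qed
\end{proof}

\section{Fixed Parameters}

In this section, $k\ge1$ and $w\in(0,1/2)$ are fixed, and hidden constants may depend on both. We begin with the lower bound.

\begin{thm}\label{thm:lower}
For fixed $k\ge1$ and $w\in(0,1/2)$, $\POF_{\EFk}(n,w)=\Omega(n^{1/(k+1)})$.
\end{thm}

\begin{proof}
Since $w<1/2$, we can fix an integer $s>k$ with $(s-k)(1-w)/s>w$. For an integer $t>k$, consider the following agents.
\begin{itemize}
\item The \emph{center} owns $t$ goods and values each at $1/t$.
\item For each set $Q$ of $k+1$ goods of the center, there is a \emph{watcher}. She owns $(k+1)s$ goods, which she values equally and at $w$ in total. She values each good of $Q$ at $(1-w)/(k+1)$.
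\item For each watcher and each set $S$ of $s$ goods owned by that watcher, there is a \emph{guard}. She owns one good, which she values at $w$. She values each good of $S$ at $(1-w)/s$.
\end{itemize}
Giving every good to its owner shows that $\MEW\ge w$.

Consider an EF$k$ allocation. If a watcher receives a set $S$ of $s$ of her own goods, then the guard of $S$ has utility at most $w<(s-k)(1-w)/s$, which violates EF$k$. So each watcher gets less than $w/(k+1)$ from her own goods. If the center receives a set $Q$ of $k+1$ of her own goods, then the watcher of $Q$ has utility less than $w/(k+1)<(1-w)/(k+1)$, which again violates EF$k$.

Hence the center has utility at most $k/t$, and the price is at least $wt/k$. There are $O(t^{k+1})$ agents, so we can take $t=\Omega(n^{1/(k+1)})$.
\qed
\end{proof}

We prove the matching upper bound in a stronger form, which also limits how many agents can be poor.

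\begin{thm}\label{thm:upper}
Fix $k\ge1$ and $w\in(0,1/2)$. Every instance with $\MEW\ge w$ has an EF$k$ allocation $\calB$ with positive utilities and
\[
\sum_{i\in N}u_i(B_i)^{-(k+1)}=O(n).
\]
In particular, $\POF_{\EFk}(n,w)=O(n^{1/(k+1)})$.
\end{thm}

The plan is to double the utility of a poor agent by giving her a random part of her optimal bundle. If many agents are likely to object, we charge her term of the above sum to their terms. For this charging to give a bound, we must tolerate an arbitrarily large constant number of objections in expectation. The next lemma does so by compensating the objectors.

\begin{lem}[Compensation]\label{lem:comp}
For integers $k,\Lambda\ge1$, put
\[
h=10\cdot2^{k+1}\Lambda,\qquad K=(h+1)^2,\qquad \delta=\frac1{2h},\qquad \eta=\frac1{10(2K^k+8h)}.
\]
Consider a partial allocation with positive utilities, a set $F$ of unallocated goods, and a set $I$ of agents. Suppose that $q\in(0,1]$ and numbers $\kappa_i\ge u_i(F)/U_i$ satisfy
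\[
q\kappa_i\le\delta\ \text{ for all }i\in I,\qquad
q^{k+1}\sum_{i\in I}\kappa_i^{k+1}\le\Lambda,\qquad
q^{k+1}\sum_{i\in I}\kappa_i\le\eta.
\]
Then, with probability at least $7/10$, a $q$-sample $R$ of $F$ has the following property. We can give some agents of $I$ new bundles of one or two goods, using at most $K$ goods of $F\setminus R$ in total, so that no utility decreases, and so that $R$ and all the new bundles are safe for every agent of $I$.
\end{lem}

\begin{proof}
Rescale so that $U_i=1$ for $i\in I$. Each agent $i\in I$ ranks $F$ by decreasing utility, with ties broken in a fixed way. Call a good \emph{large} for $i$ if $u_i(g)\ge1/2$. She has at most $2\kappa_i$ large goods, and they form an initial segment of her ranking. Agent $i$ \emph{covers} a set $Q$ of $k+1$ goods if all of them are large for her. The \emph{rank} of $Q$ for $i$ is the position in her ranking of her worst good of $Q$.

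For $k=1$ we need two further definitions, neither of which depends on $R$. A pair of goods is \emph{usable} if at most $h$ agents of $I$ cover it and its rank exceeds $K$ for each of them. Let $P_i$ be the longest initial segment of $i$'s ranking that consists of large goods and does not contain $2h+1$ disjoint usable pairs. A maximal family of disjoint usable pairs in $P_i$ has at most $4h$ goods, and these goods meet every usable pair in $P_i$. So $P_i$ contains at most $8h\kappa_i$ usable pairs.

We exclude the following events.
\begin{enumerate}
\item[(E1)] Some $i\in I$ values $R$ at more than $1/2$ after deleting her $k+1$ best goods. By Lemma~\ref{lem:sample}(a), this has probability at most $\sum_i(2q\kappa_i)^{k+2}\le2^{k+2}\delta\Lambda=1/10$.
\item[(E2)] There are more than $h$ choices of $(i,Q)$ such that $i\in I$ covers $Q\subseteq R$. The expected number of choices is at most $\sum_i(2q\kappa_i)^{k+1}\le h/10$, so this has probability at most $1/10$.
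\item[(E3)] Some $i\in I$ covers a subset of $R$ with rank at most $K$. She covers at most $2\kappa_iK^k$ sets of such rank, so this has probability at most $2K^k\eta$.
\item[(E4)] (Only for $k=1$.) For some $i\in I$, the set $R\cap P_i$ contains a usable pair. This has probability at most $8h\eta$.
\end{enumerate}
These probabilities sum to at most $3/10$. Assume that none of the events occurs.

Let $V$ be the set of agents in $I$ for whom $R$ is not safe. For $i\in V$, let $Q_i$ consist of her $k+1$ best goods in $R$, and let $g_i$ be the worst of these. As (E1) fails,
\[
1<e_i(R)\le u_i(g_i)+1/2.
\]
So $i$ covers $Q_i$, and $e_i(R)\le2u_i(g_i)$. Any two goods that she ranks at least as high as $g_i$ therefore raise her utility and make $R$ safe for her. As (E2) fails, $|V|\le h$.

\smallskip\noindent\emph{Case $k\ge2$.} As (E3) fails, each $i\in V$ ranks her top $K$ goods above $g_i$, so at most $k$ of them lie in $R$. Since $K\ge k+2h$, the agents of $V$ can in turn take two unused goods outside $R$ from their top $K$. Bundles of two goods are safe for everyone, so we are done.

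\smallskip\noindent\emph{Case $k=1$.} Here the compensating pairs may cause further objections. As (E2) and (E3) fail, every pair in $R$ is usable. As (E4) fails, $Q_i\not\subseteq P_i$ for $i\in V$. So the initial segment of $i$'s ranking ending at $g_i$, which consists of large goods, is longer than $P_i$. It therefore contains $2h+1$ disjoint usable pairs, and it meets $R$ only in $Q_i$. The agents of $V$ can in turn take one of these pairs, avoiding $R$ and the pairs already taken, because at most $2+2(h-1)=2h$ goods must be avoided.

Let $W$ be the set of agents in $I$ for whom some chosen pair is now unsafe. An agent covers any pair that is unsafe for her, and the chosen pairs are usable, so $|W|\le h^2$. For $i\in W$, each chosen pair $Q$ that is unsafe for her has rank greater than $K$. Hence each of her top $K$ goods is large and is worth at least $e_i(Q)$, which exceeds her current utility. As (E3) fails, at most one of these $K$ goods lies in $R$.

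Since $K=1+2h+h^2$, the agents of $W$ can in turn take one good from their top $K$, avoiding $R$, the chosen pairs and the earlier picks. Their utilities increase, and all chosen pairs become safe for them. Single goods are safe for everyone. We have used at most $2h+h^2\le K$ goods.
\qed
\end{proof}

Lemma~\ref{lem:comp} does not cover agents with $q\kappa_i>\delta$. There will be only boundedly many such agents, so we can prepare more bundles than they are able to take away.

\begin{proof}[Theorem~\ref{thm:upper}]
Let $\calA$ be an allocation with $u_j(A_j)\ge w$ for all $j$. Put $r=k+1$ and $\Lambda=\lceil2(16/w)^r\rceil$. Take $K,\delta,\eta$ from Lemma~\ref{lem:comp}, and put
\[
\ell=\lceil\Lambda/\delta^r\rceil+1,\qquad D=\ell(K+4).
\]
We maintain an EF$k$ partial allocation $\calB$ and, for each agent $j$, a \emph{reserve} $F_j\subseteq A_j$ of unallocated goods, such that
\begin{equation}\label{eq:inv}
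u_j(g)\le U_j\ \text{ for all }g\in A_j,\qquad u_j(A_j\setminus F_j)\le D\,U_j.
\end{equation}
Initially, $j$ holds her best good of $A_j$, and $F_j$ is the rest of $A_j$. Utilities will never decrease. A good leaves its reserve when it is handed out or set aside, and never returns.

Write $p_j=w/U_j$ and $\kappa_{ij}=u_i(A_j)/U_i$. Suppose that some agent $j$ satisfies
\begin{equation}\label{eq:step}
p_j\ge4D,\qquad
\Big(\frac{16}{p_j}\Big)^r\sum_{i\in N}\kappa_{ij}^r\le\Lambda,\qquad
\Big(\frac{16}{p_j}\Big)^r\sum_{i\in N}\kappa_{ij}\le\eta.
\end{equation}
We show how to double her utility. Freeze the values $U=U_j$, $q=16/p_j\le1$ and $\kappa_i=\kappa_{ij}$, and let $X=\{i:q\kappa_i>\delta\}$. Then $|X|\le\Lambda/\delta^r<\ell$. Also $j\in X$, because $\kappa_j\ge p_j$. The inequality $\kappa_i\ge u_i(F_j)/U_i$ holds throughout the following three stages.

\smallskip\noindent\emph{Stage 1.} Each agent of $X$ in turn exchanges her bundle for her best good in $F_j$, if this makes her better off. Afterwards, no agent of $X$ envies a single good of $F_j$. So every set of at most two goods of $F_j$ is safe for the agents of $X$.

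\smallskip\noindent\emph{Stage 2.} Repeat the following $\ell$ times. Choose $R\subseteq F_j$ with $u_j(R)>2U$ that has the property in Lemma~\ref{lem:comp} for $I=N\setminus X$. Hand out the compensating bundles, which by Stage 1 preserves EF$k$. Then set aside a minimal subset of $R$ worth more than $2U$ to $j$, and call it a \emph{lot}. By~\eqref{eq:inv}, a lot is worth at most $3U$ to $j$. It is safe for all agents outside $X$.

We check that $R$ always exists. Stages 1 and 2 together reduce $u_j(F_j)$ by at most $\ell U+\ell(K+3)U=DU$. Hence $u_j(F_j)\ge w-2DU\ge w/2$ throughout, which gives $q\,u_j(F_j)\ge8U$. By Lemmas~\ref{lem:sample}(b) and~\ref{lem:comp}, a $q$-sample of $F_j$ is suitable with probability at least $1/2-3/10>0$.

\smallskip\noindent\emph{Stage 3.} While some agent of $X$ envies the unallocated part of a lot, take a minimal subset of that part envied by an agent of $X$, and give it to such an agent. This set is safe for the agents of $X$ by minimality, and for the others because it lies in a lot. Each exchange increases a utility, so the stage ends. Only agents of $X$ hold goods from lots, each from at most one lot. Since $|X|<\ell$, some lot is entirely unallocated at the end. Agent $j$ does not envy it, so $U_j>2U$.

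\smallskip
We now have $u_j(A_j\setminus F_j)\le2DU\le D\,U_j$, and no other reserve has changed. So~\eqref{eq:inv} holds again.

Utilities are positive and at most 1, so after finitely many doublings no agent satisfies~\eqref{eq:step}. At that point, for every $j$,
\[
p_j^r\le(4D)^r+\frac{16^r}{\Lambda}\sum_i\kappa_{ij}^r+\frac{16^r}{\eta}\sum_i\kappa_{ij}.
\]
Normalization gives $\sum_j\kappa_{ij}=1/U_i=p_i/w$, and hence $\sum_j\kappa_{ij}^r\le(p_i/w)^r$. Put $C=16^r/(\eta w)\ge1$. Summing over $j$ and using the choice of $\Lambda$, we get
\[
\sum_jp_j^r\le n(4D)^r+\frac12\sum_ip_i^r+C\sum_ip_i.
\]
For all $p\ge0$ we have $Cp\le4C^2+p^r/4$, as is seen by treating $p\le4C$ and $p>4C$ separately. Therefore $\sum_jp_j^r\le4n\big((4D)^r+4C^2\big)=O(n)$. Fact~\ref{fact:complete} gives the required allocation. Every agent has utility $\Omega(n^{-1/r})$ in it, and $\MEW\le1$, so the bound on the price follows.
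\qed
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corl}
For fixed $k\ge1$ and $w\in(0,1/2)$, $\POF_{\EFk}(n,w)=\Theta(n^{1/(k+1)})$. In particular, $\POF_{\EFi}(n,w)=\Theta(\sqrt n)$.
\end{corl}

\section{Varying Parameters}

In this section, we first let $k$ grow with $n$, and then let $w$ shrink. We start with a lower bound that does not depend on $k$.

\begin{thm}\label{thm:tree}
Fix $w\in(0,1/2)$ and let $\rho=(1-w)/w$. Uniformly over all $k\ge1$,
\[
\POF_{\EFk}(n,w)\ge\exp\Big((1-o(1))\sqrt{2\ln\rho\,\ln n}\Big).
\]
\end{thm}

\begin{proof}
The agents form a rooted tree of depth $d$, in which an agent at depth $h<d$ has $b_h=\lceil\rho^{d-h}\rceil$ children. Each agent owns a pile of $kb_0$ identical goods. The root values her pile at 1. Every other agent values her own pile at $w$ and her parent's pile at $1-w$. So $\MEW\ge w$.

Consider an EF$k$ allocation, and let $x_i$ be the fraction of her own pile that agent $i$ receives. If $i$ has depth $h<d$, then some child $c$ receives at most a $1/b_h$ fraction of $i$'s pile. The EF$k$ condition for $c$ towards $i$ gives
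\[
wx_c+\frac{1-w}{b_h}\ge(1-w)\Big(x_i-\frac1{b_0}\Big),
\qquad\text{and so}\qquad
x_i\le\frac{x_c}{\rho}+\frac2{b_h}.
\]
Following such children from the root to a leaf, we see that the root has utility at most
\[
\rho^{-d}+\sum_{h<d}\frac{2\rho^{-h}}{b_h}\le(2d+1)\rho^{-d}.
\]
The price is thus at least $w\rho^d/(2d+1)$. There are at most $(d+1)2^d\rho^{d(d+1)/2}$ agents, so we can take $d=(1-o(1))\sqrt{2\ln n/\ln\rho}$.
\qed
\end{proof}

For large $k$, this construction is optimal up to the lower-order term in the exponent.

\begin{thm}\label{thm:growing}
Fix $w\in(0,1/2)$ and let $\rho=(1-w)/w$. If $k=k(n)$ satisfies $k/\sqrt{\log n}\to\infty$, then
\[
\POF_{\EFk}(n,w)=\exp\Big((1+o(1))\sqrt{2\ln\rho\,\ln n}\Big).
\]
\end{thm}

The proof treats objections differently. An objector may now take part of the proposed bundle, but only if she remains poor after doing so.

\begin{lem}\label{lem:stable}
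Let $k\ge1$, let $\calA$ be an allocation with $u_j(A_j)\ge w>0$ for all $j$, and let $\sigma:(0,1]\to(0,\infty)$ be nondecreasing. There are an EF$k$ partial allocation with positive utilities and disjoint sets of agents $T_1,\dots,T_n$ such that the following hold for every $j$, where $F_j$ is the unallocated part of $A_j$.
\begin{enumerate}
\item[(a)] $u_j(g)\le U_j$ for all $g\in A_j$.
\item[(b)] $u_j(F_j)\ge w-(|T_j|+1)U_j$, and $U_i\le\sigma(U_j)$ for all $i\in T_j$.
\item[(c)] If $R\subseteq F_j$ and $u_j(R)>U_j$, then $e_i(R)>\max\{U_i,\sigma(U_j)\}$ for some $i\ne j$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a partial allocation \emph{admissible} if it is EF$k$, satisfies (a), and has each bundle $B_i$ contained in a single $A_j$, where for $j\ne i$ we require $u_j(B_i)\le U_j$ and $U_i\le\sigma(U_j)$. By (a), its utilities are positive. Giving each agent $j$ her best good of $A_j$ is admissible. Choose an admissible partial allocation maximizing $\sum_iU_i$, and let $T_j=\{i\ne j:B_i\subseteq A_j\}$. Then (a) and (b) hold.

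Suppose that $R$ violates (c). By monotonicity of $e_i$, we may assume that $R$ is minimal subject to $u_j(R)>U_j$, so it is safe for $j$. If it is safe for everyone, give it to $j$.

Otherwise, let $S$ be a minimal subset of $R$ that is unsafe for some agent, say $i$. Then $i\ne j$. Obtain $S'$ by deleting $i$'s $k$ best goods from $S$. The set $S'$ is safe for everyone by the minimality of $S$, and $u_j(S')\le U_j$ by the minimality of $R$. Moreover,
\[
U_i<u_i(S')=e_i(S)\le e_i(R)\le\max\{U_i,\sigma(U_j)\},
\]
so $u_i(S')\le\sigma(U_j)$. Give $S'$ to $i$.

In both cases one utility increases and the others are unchanged. Since $\sigma$ is nondecreasing, the result is admissible. This contradicts maximality.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:growing}]
By Theorem~\ref{thm:tree}, only the upper bound remains. Let $\calA$ satisfy $u_j(A_j)\ge w$ for all $j$. For $i\ne j$, put $\beta_{ij}=u_i(A_j)/(1-w)$, so that $\sum_{j\ne i}\beta_{ij}\le1$.

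Fix $\theta>1$ and put $a=\theta^3\rho$. Define
\[
\varphi(x)=\exp\Big(\frac{(\ln x)^2}{2\theta\ln a}\Big)\quad\text{for }x\ge1,
\qquad \varphi(x)=1\quad\text{for }0<x<1.
\]
Bounding the derivative of $\ln\varphi$ with respect to $\ln x$ gives
\begin{equation}\label{eq:phi}
\varphi(p)\le\varphi(x)\,(p/x)^{\ln p/(\theta\ln a)}\qquad\text{for }p\ge1\text{ and }0<x\le p.
\end{equation}
Choose a constant $p_0\ge\theta^2$ such that $(1-1/\theta)p-1\ge4p^{1/\theta}$ for all $p\ge p_0$. Define $P>1$ by $\varphi(P)=3n\varphi(p_0)$, so that $\ln P=(1+o(1))\sqrt{2\theta\ln a\,\ln n}$.

Apply Lemma~\ref{lem:stable} with $\sigma(U)=a\max\{U,w/P\}$, and put $p_j=\min\{w/U_j,P\}$. Then $U_j\le w/p_j$ and $\sigma(U_j)=aw/p_j$. We claim that for large $n$ and every $j$,
\begin{equation}\label{eq:charge}
\varphi(p_j)\le\varphi(p_0)+\frac14\sum_{i\in T_j}\varphi(p_i)+\frac14\sum_{i\ne j}\beta_{ij}\varphi(p_i).
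\end{equation}
Write $p=p_j$. We may assume that $p>p_0$.

Suppose first that $u_j(F_j)<w/\theta$. By Lemma~\ref{lem:stable}(b), $|T_j|\ge(1-1/\theta)p-1\ge4p^{1/\theta}$, and each $i\in T_j$ has $p_i\ge p/a$. By~\eqref{eq:phi}, such an agent has $\varphi(p_i)\ge p^{-1/\theta}\varphi(p)$. This proves~\eqref{eq:charge}.

Suppose next that $u_j(F_j)\ge w/\theta$, and let $R$ be a $(\theta^2/p)$-sample of $F_j$. Lemma~\ref{lem:sample}(b), with $t=w/p$, $\mu=\theta$ and $s=1$, shows that $u_j(R)>U_j$ with probability at least a constant $c=c(\theta)>0$. In that event, Lemma~\ref{lem:stable}(c) gives an agent $i\ne j$ with $e_i(R)>w/x_i$, where $x_i=\min\{p_i,p/a\}$. Put $s_i=\beta_{ij}x_i/p\le1/a$ and $\gamma=\ln\theta/\ln a\in(0,1)$. Lemma~\ref{lem:sample}(a) and the inequality $as_i\le(as_i)^\gamma=\theta s_i^\gamma$ give
\[
c\le\sum_{i\ne j}\Big(\frac{as_i}{\theta}\Big)^{k+1}\le\sum_{i\ne j}s_i^{\gamma(k+1)}.
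\]
Let $\lambda=\ln P/(\theta\ln a)=O(\sqrt{\log n})$, and fix $\tau\ge1$ with $a^{-\tau}\le c/4$. For large $n$, the assumption on $k$ gives $\gamma(k+1)\ge\lambda+\tau$. Using $x_i/p\le1/a$, $p\le P$ and~\eqref{eq:phi}, we obtain
\[
s_i^{\gamma(k+1)}\le\beta_{ij}\,a^{-\tau}\Big(\frac{x_i}{p}\Big)^{\lambda}\le\frac c4\,\beta_{ij}\,\frac{\varphi(p_i)}{\varphi(p)}.
\]
Summing over $i\ne j$ proves~\eqref{eq:charge} in this case too.

Now sum~\eqref{eq:charge} over $j$. The sets $T_j$ are disjoint and $\sum_{j\ne i}\beta_{ij}\le1$, so $\sum_j\varphi(p_j)\le2n\varphi(p_0)<\varphi(P)$. Hence $U_j>w/P$ for all $j$. By Fact~\ref{fact:complete}, the price is at most $P/w$. Since $\theta>1$ was arbitrary and $\theta\ln a\to\ln\rho$ as $\theta\to1$, the theorem follows.
\qed
\end{proof}

Lemma~\ref{lem:stable} also applies when the optimal welfare tends to zero.

\begin{thm}\label{thm:small}
There are absolute constants $c,C>0$ such that for all $n\ge2$ and $0<w\le1/4$,
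\[
c\min\big\{n,\sqrt{n/w}\big\}\le\POF_{\EFi}(n,w)\le C\,(n/w)^{2/3}.
\]
\end{thm}

\begin{proof}
For the lower bound we may assume $n\ge6$. Put
\[
t=\min\big\{\lfloor1/(4w)\rfloor,\lfloor(n-2)/4\rfloor\big\},\qquad b=\big\lfloor\sqrt{(n-2)/t}\big\rfloor\ge2.
\]
Take $b$ groups of $t$ goods and a special good $z$, with the following agents.
\begin{itemize}
\item One agent values only $z$.
\item The \emph{center} values $z$ at $1-w$ and each of the $bt$ grouped goods at $w/(bt)$.
\item For every two groups, there are $2t$ \emph{watchers}. Each values a further good of her own at $w$, and each good of the two groups at $(1-w)/(2t)>w$.
\end{itemize}
There are at most $2+tb^2\le n$ agents, and $\MEW\ge w$. In an EF1 allocation with positive welfare, the center does not receive $z$. Suppose that she receives two grouped goods, and choose two groups whose union contains both. One of the corresponding $2t$ watchers receives nothing from these groups, which violates EF1. So the center has utility at most $w/(bt)$, and the price is at least $bt=\Omega(\sqrt{nt})$, as required.

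For the upper bound, we may increase $w$ to the optimal welfare of the given instance; the argument below works for every $w\in(0,1]$. Apply Lemma~\ref{lem:stable} to an optimal allocation $\calA$, with $k=1$ and $\sigma(U)=\sqrt{U/w}$. Put $p_j=w/U_j$, so that $\sigma(U_j)=p_j^{-1/2}$. Let
\[
f_{ij}=\mathbf 1[i=j]+\mathbf 1[i\in T_j]+u_i(A_j)^2,
\]
and note that $\sum_jf_{ij}\le3$. We claim that
\begin{equation}\label{eq:small}
p_j^2\le512\sum_if_{ij}\min\{p_j,U_i^{-2}\}.
\end{equation}
If $p_j\le16$, the term $i=j$ suffices. If $|T_j|\ge p_j/4$, the terms $i\in T_j$ suffice, since these agents have $U_i^{-2}\ge p_j$. Otherwise $u_j(F_j)\ge w/2$. By Lemma~\ref{lem:sample}(b), a $(16/p_j)$-sample of $F_j$ is then worth more than $U_j$ to $j$ with probability at least $1/2$. Lemmas~\ref{lem:stable}(c) and~\ref{lem:sample}(a) give
\[
\frac12\le\Big(\frac{16}{p_j}\Big)^2\sum_{i\ne j}u_i(A_j)^2\min\{p_j,U_i^{-2}\},
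\]
which proves~\eqref{eq:small}.

For every $x>0$, it follows that $\min\{p_j,x\}^2\le512\sum_if_{ij}\min\{x,U_i^{-2}\}$. This is immediate if $p_j\le x$, and otherwise we multiply~\eqref{eq:small} by $(x/p_j)^2$. So the function $\Psi(x)=\sum_j\min\{p_j,x\}^2$ satisfies
\[
\Psi(x)\le1536\sum_i\min\{x,U_i^{-2}\}=1536\,w^{-2}\,\Psi(w\sqrt x),
\]
and in particular $\Psi(x)\le1536\,nx$. For $p=\max_jp_j$, we conclude that
\[
p^2\le\Psi(p)\le1536\,w^{-2}\,\Psi(w\sqrt p)\le1536^2\,n\sqrt p/w.
\]
Hence $p=O((n/w)^{2/3})$. By Fact~\ref{fact:complete}, the price is at most $p$.
\qed
\end{proof}

\section{Conclusion}

Over all instances, EF1, EF$k$, balancedness and round-robin have the same linear egalitarian price. Requiring the optimal welfare to be at least a fixed $w\in(0,1/2)$ separates them. Balancedness and round-robin remain linear, while EF$k$ costs $\Theta(n^{1/(k+1)})$ for fixed $k$. No choice of $k$ makes the price bounded.

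Two ranges remain open. Theorem~\ref{thm:small} places the point where the price of EF1 becomes sublinear between $w=1/n$ and $w=1/\sqrt n$, and it would be interesting to locate it. We have also not determined the price when $k$ is unbounded but $O(\sqrt{\log n})$.

Finally, our upper bounds are existence results, and we have not bounded the number of exchanges in their proofs by a polynomial. One may ask whether the same guarantees can be achieved in polynomial time, given an allocation with egalitarian welfare at least $w$.

\begin{thebibliography}{99}

\bibitem{AD}
Aumann, Y., Dombb, Y.: The efficiency of fair division with connected pieces. ACM Transactions on Economics and Computation \textbf{3}(4), Article 23 (2015)

\bibitem{BBS}
Barman, S., Bhaskar, U., Shah, N.: Optimal bounds on the price of fairness for indivisible goods. In: Proceedings of WINE (2020). arXiv:2007.06242

\bibitem{BLMS}
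Bei, X., Lu, X., Manurangsi, P., Suksompong, W.: The price of fairness for indivisible goods. Theory of Computing Systems \textbf{65} (2021). arXiv:1905.04910

\bibitem{BFT}
Bertsimas, D., Farias, V.F., Trichakis, N.: The price of fairness. Operations Research \textbf{59}(1) (2011)

\bibitem{CKKK}
Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M.: The efficiency of fair division. Theory of Computing Systems \textbf{50}(4) (2012)

\bibitem{CDK}
Celine, K.F., Dzulfikar, M.A., Koswara, I.A.: Egalitarian price of fairness for indivisible goods. In: Proceedings of PRICAI (2023). Full version: arXiv:2402.16145

\bibitem{CS}
Celine, K.F., Suksompong, W.: Optimizing the envy cycle elimination algorithm. arXiv:2606.02233 (2026)

\bibitem{CSY}
Celine, K.F., Suksompong, W., Yuen, S.M.: Comparing the fairness of recursively balanced picking sequences. arXiv:2512.17604 (2025)

\bibitem{CKMS}
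Chaudhury, B.R., Kavitha, T., Mehlhorn, K., Sgouritsa, A.: A little charity guarantees almost envy-freeness. SIAM Journal on Computing \textbf{50}(4) (2021)

\bibitem{KS}
Kawase, Y., Sumita, H.: On the max-min fair stochastic allocation of indivisible goods. In: Proceedings of AAAI (2020)

\bibitem{LLS}
Lam, A., Li, B., Sun, A.: The (exact) price of cardinality for indivisible goods: A parametric perspective. arXiv:2501.01660 (2025)

\bibitem{LNT}
Lim, E., Neoh, T.Y., Teh, N.: The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849 (2026)

\bibitem{LMMS}
Lipton, R.J., Markakis, E., Mossel, E., Saberi, A.: On approximately fair allocations of indivisible goods. In: Proceedings of EC (2004)

\bibitem{Suk}
Suksompong, W.: Fairly allocating contiguous blocks of indivisible items. Discrete Applied Mathematics \textbf{260} (2019). arXiv:1707.00345

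\end{thebibliography}
\end{document}
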